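# Identifying high-dimensional latent dynamics from an imperfect fit

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theorems for latent dynamical systems assume that the learned model reproduces the data distribution exactly. A trained model typically has at best a small loss *per dimension*, and in high dimension it can then be nearly singular with respect to the data. We prove that a small loss per dimension is nevertheless enough. Under quantitative conditions of regularity, variability and mixing, we bound the squared error in (i) the latent states, (ii) the process noise and (iii) the transition function by a constant times the excess log-loss, up to a permutation and element-wise monotone maps. The constant does not depend on the latent dimension $K$, and the linear rate is optimal. Sensor noise and instantaneous dependence enter as additive terms. As $K$ grows, a single observed transition can suffice to recover the states. We also show that identification from regime labels has no such guarantee: with polynomially many random regimes, a well-conditioned but entangled model fits to within $e^{-aK}$ nats.

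## 1 Introduction

We study when a fitted state-space model recovers the hidden variables of a large system and the law that moves them. Think of a video of a swarm of robots, with thousands of latent coordinates. Suppose a model predicts the next frame to within $0.01$ nats per coordinate of the optimum. Its total divergence from the truth is then tens of nats, so one frame may suffice to reject it. Has it still found the individual robots?

**Identifiability.** Independent sources cannot in general be recovered from a nonlinear mixture (Hyvärinen and Pajunen, 1999). Recovery becomes possible when their distribution varies sufficiently with a regime label or with the past (Hyvärinen and Morioka, 2016, 2017; Hyvärinen et al., 2019; Khemakhem et al., 2020). The theory treats these two sources of variation as instances of one principle.

**Identifiability in dynamical systems.** Yao et al. (2022a,b) identify latent states that interact over time, and Morioka et al. (2021) identify innovations. Hızlı et al. (2024), our starting point, identify the states, the process noise and the transition function together. They leave open what happens when their assumptions are violated. These proofs differentiate an exact identity between log-densities, and give no conclusion once the identity fails.

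**Approximate identifiability.** The closest earlier result is due to Lyu and Fu (2022). Assuming bounded fourth derivatives, they control mixed derivatives of the demixing map through the contrastive excess risk. Their constants grow with the dimension. Jiang (2026) states sample-size bounds for contrastive learning under further conditions on the loss and the encoder class. Other approximate guarantees concern nearly isometric maps (Buchholz and Schölkopf, 2024; see also Nelson et al., 2026) or Gaussian latents up to rotation (Klindt et al., 2026). Nielsen et al. (2025) show for softmax models that a small KL divergence need not imply similar representations. To our knowledge, no earlier result recovers nonlinearly mixed components when the total divergence is proportional to the dimension.

**Our contributions.** We prove the inequality

$$\text{identification error per dimension}\;\le\;C\times\text{excess loss per dimension},$$

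with $C$ independent of the dimension. It covers the latent states (Theorem 1), and the process noise and transition function (Theorem 2). Failures of distribution matching, injectivity and conditional independence each add one term to the loss. This gives a quantitative answer to the question of Hızlı et al.

We then show that regime labels and dynamics are not interchangeable. For truncated Gaussian sources, no design with subexponentially many regimes satisfies such an inequality, and typical designs require exponentially many samples (Theorem 3). For the dynamical systems of Section 4, one transition suffices whenever the model class contains the truth and has size $e^{o(K)}$ (Corollary 1).

## 2 A dimension-free framework

We first describe the model, then list the assumptions, and finally state the theorems.

### 2.1 The generative model

We consider one time step and drop the time index. The *context* $c$ collects what precedes the step: the state $z_{t-1}$, an auxiliary variable $u$ if there is one, and possibly earlier observations and learned states. It lies in a standard Borel space. Let $J=[-\frac12,\frac12]$ and $K\ge2$. The *ideal system* is

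$$
\begin{aligned}
c&\sim\mu, &&\texttt{\# context}\\
s&\sim\mathrm{Unif}(J^K),\quad s\perp c, &&\texttt{\# process noise}\\
z_k&=f_k(c,s_k)\in J,\quad k=1,\dots,K, &&\texttt{\# state transition}\\
x&=g(z), &&\texttt{\# observation}
\end{aligned}
$$

where each $f_k(c,\cdot)$ is increasing. This is the model of Hızlı et al. on a cube, with each noise variable replaced by its centered conditional rank. Write $f_c=f(c,\cdot)$. Let $P_c$ be the law of $z$ given $c$, with density $p(z|c)=\prod_kp_k(z_k|c)$, and let $P$ be the law of $(c,z)$.

The *learned transition* $\hat f$ has the same form. It gives the learned state a conditional law $Q_c$ on $J^K$, with density $\prod_kq_k(\hat z_k|c)$.

**Imperfect data and imperfect encoders.** Let $\nu$ be the *actual* joint law of the context $c$, the true state $z\in J^K$ and the learned state $\hat z\in J^K$. It is arbitrary. The data need not follow the ideal system, the sensor may be noisy, and the encoder may be random and use the past. Two maps $H,F:J^K\to J^K$ approximately translate $z$ into $\hat z$ and back.

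We speak of the *invertible case* when the data follow the ideal system, the decoders $g$ and $\hat g$ are injective with a common image, and $\hat z=\hat g^{-1}(x)$. There we take $H=\hat g^{-1}\circ g$ and $F=H^{-1}$.

### 2.2 Identifiability theory

All vector norms are Euclidean, and $I$ denotes mutual information under $\nu$.

***(B0)* Approximate matching.** The *loss* $\varepsilon=\varepsilon_{\rm fit}+\varepsilon_{\rm sys}+\varepsilon_{\rm info}+\varepsilon_{\rm rec}$ is finite, where

$$
\begin{aligned}
\varepsilon_{\rm fit}&=\mathbb E_\nu\,\mathrm{KL}(\nu_{\hat z|c}\,\|\,Q_c), &
\varepsilon_{\rm info}&=I(c;z\,|\,\hat z)+I(c;\hat z\,|\,z),\\
\varepsilon_{\rm sys}&=\mathrm{KL}(\nu_{c,z}\,\|\,P), &
\varepsilon_{\rm rec}&=\mathbb E_\nu\|z-F(\hat z)\|^2+\mathbb E_\nu\|\hat z-H(z)\|^2 .
\end{aligned}
$$

The term $\varepsilon_{\rm fit}$ relaxes distribution matching. The term $\varepsilon_{\rm sys}$ relaxes decomposed transitions and independent noise. The other two relax injectivity. In the invertible case only $\varepsilon_{\rm fit}$ remains, and it equals the excess negative log-likelihood of one step. **We do not assume that $\varepsilon$ is small.**

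***(B1)* Lipschitz maps.** $H$ and $F$ are $L$-Lipschitz, with $L\ge1$.

***(B2)* Non-degenerate noise.** All one-dimensional densities $p_k(\cdot|c)$ and $q_k(\cdot|c)$ lie between $1/\Lambda$ and $\Lambda$. They need not be continuous.

***(B3)* Sufficient variability.** Put $T(z)=(z_k,z_k^2)_{k\le K}$. Let $\mu_{z,z'}(dc)\propto p(z|c)\,p(z'|c)\,\mu(dc)$ be the posterior of the context given two independent successors. There is $\kappa>0$ such that, for all $z^1,\dots,z^4\in J^K$,

$$
-\log\int\sqrt{d\mu_{z^1,z^2}\,d\mu_{z^3,z^4}}\;\ge\;\kappa\,\big\|T(z^1)+T(z^2)-T(z^3)-T(z^4)\big\|^2 .
$$

Thus the posterior determines each unordered pair $\{z_k,z_k'\}$ in a stable way. This is a condition on the ideal system. The learner never needs two successors of one context.

***(B4)* Mixing.** There is $\gamma>0$ such that $\mathbb E_P\operatorname{Var}(a(c)\,|\,z)\ge\gamma\operatorname{Var}_\mu(a)$ for all $a\in L^2(\mu)$. Equivalently, the squared maximal correlation of $c$ and $z$ is at most $1-\gamma$.

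***(B5)* Concentration of contexts.** For every law $\mu'$ on contexts, $W_2^2(\mu',\mu)\le\tau\,\mathrm{KL}(\mu'\|\mu)$. Here $W_2$ is the Wasserstein distance for the pseudometric $d(c,c')=\|f_c-f_{c'}\|_{L^2(J^K)}$. Theorems 1 and 2 do not need this assumption if $c$ has law $\mu$ under $\nu$.

**Remark.** Assumption (B3) is a quantitative, finite-difference form of the usual variability condition. Fix a compact convex set $\Theta\subset\mathbb R^2$ with non-empty interior, and consider the family

$$\rho_\theta(t)\propto\exp\big(\theta\cdot(t,t^2)\big),\qquad t\in J,\ \theta\in\Theta, \tag{1}$$

which covers truncated Gaussians. If $p_k(\cdot|c)=\rho_{\theta_k(c)}$, then $\mu_{z,z'}$ is an exponential family with parameter $T(z)+T(z')$. The left side of (B3) is the midpoint convexity gap of its log-partition function. For fixed $K$, (B3) therefore holds for some $\kappa>0$ exactly when $\theta(c)$ is not almost surely confined to an affine hyperplane. This is the classical condition on $2K+1$ contexts. Section 4 gives coupled systems for which all the constants are independent of $K$.

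### 2.3 Main theoretical contribution

A map is *element-wise* if it has the form $h(z)=(h_j(z_{\pi(j)}))_{j\le K}$, for a permutation $\pi$ and measurable links $h_j:J\to J$. It is *regular* if every link satisfies

$$\frac{|t-t'|}{4L}\le|h_j(t)-h_j(t')|\le L|t-t'|. \tag{2}$$

Regular links are strictly monotone. A regular map defines a signed permutation $(\Pi s)_j=\pm s_{\pi(j)}$, with the minus sign when $h_j$ decreases.

Below, $C$ is bounded by a fixed polynomial in $L,\Lambda,1/\kappa,1/\gamma$ and $\tau$. It depends on neither $K$ nor the observed dimension.

**Theorem 1 (Identifiability of the latent states).** *Under (B0)–(B5), there is a regular element-wise map $h$ with*

$$\mathbb E_\nu\|\hat z-h(z)\|^2\le C\varepsilon\qquad\text{and}\qquad \mathbb E_P\|H(z)-h(z)\|^2\le C\varepsilon .$$

The norms sum over all $K$ coordinates. A loss of $\eta$ per dimension therefore gives a mean squared error of at most $C\eta$ per coordinate. One permutation and one set of links serve all contexts.

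**Theorem 2 (Identifiability of the process noise and the transition function).** *Let $h$ be as in Theorem 1, with signed permutation $\Pi$. The true noise $s=f_c^{-1}(z)$ and the inferred noise $\hat s=\hat f_c^{-1}(\hat z)$ satisfy*

$$\mathbb E_\nu\|\hat s-\Pi s\|^2\le C\varepsilon ,$$

*and the transition functions satisfy*

$$\mathbb E_\nu\int_{J^K}\big\|\hat f(c,\Pi\xi)-h(f(c,\xi))\big\|^2\,d\xi\le C\varepsilon .$$

No auxiliary variable is required, and there is no separate variability condition on the noise. The next result shows that the classical assumptions alone cannot give these bounds.

**Theorem 3 (Regime labels do not suffice in high dimension).** *Let the context be a label $u\in\{1,\dots,R\}$, and let $P_u=\bigotimes_k\rho_{\theta^u_k}$ as in (1). There are constants $A,a>0$, depending only on $\Theta$, with the following property.*

*For all $K\ge4$, all $R$ and all $\theta^1,\dots,\theta^R\in\Theta^K$, there is a bijection $H$ of $J^K$ such that $H$ and $H^{-1}$ are $A$-Lipschitz, and the invertible model $\hat z=H(z)$, $Q_u=P_u$ satisfies*

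$$\varepsilon\le A\log(KR),\qquad \mathbb E\|\hat z-h(z)\|^2\ge aK\quad\text{for every element-wise }h.$$

*If moreover $\|\theta^u-\theta^v\|^2\ge\Delta\ge A\log(KR)$ for all $u\ne v$, then $H$ can be chosen with $\varepsilon\le e^{-a\Delta}$.*

For example, draw polynomially many regimes, at least $2K+1$, independently and uniformly from $\Theta^K$. The classical variability condition holds almost surely. By Hoeffding's inequality, $\Delta$ is of order $K$ with high probability. The decoders $g$ and $g\circ H^{-1}$ then define two identifiable systems whose latent variables are entangled with each other. By Pinsker's inequality, telling them apart requires $e^{\Omega(K)}$ samples.

**Proof idea for Theorem 1.** Take two successors of one context and exchange some of their learned coordinates. In an exact model this leaves the posterior of the context unchanged. By (B3), both $z_k$ and $z_k^2$ are then additive functions of the learned coordinates, which forces $z_k$ to depend on only one of them.

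When $\varepsilon$ is of order $K$, the exchanged points can be exponentially unlikely under the data, and this argument fails. We instead construct a random rectangle whose four corners all have *exactly* the data law, at an entropy cost linear in $\varepsilon$. The construction is borrowed from entropy proofs of Sidorenko's inequality for the four-cycle (see Szegedy, 2014). Transport inequalities carry the conclusion to a product measure. There we use a variant of the theorem of Friedgut, Kalai and Naor (2002); see Jendrej et al. (2015) and Rubinstein and Safra (2015) for related extensions. The proofs are in Appendix A.

## 3 Consequences for likelihood training and variational inference

**Finite samples.** Let the ideal system satisfy (B2)–(B5). Let $\mathcal F$ be a finite class of learned models in the invertible case, all satisfying (B1) and (B2). We observe $n\ge1$ independent transitions. For $m\in\mathcal F$, let $\hat\varepsilon_m$ be its average negative log-likelihood on the sample minus that of the true model.

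**Corollary 1.** *With probability at least $1-\delta$, every $m\in\mathcal F$ admits a regular element-wise $h$ with*

$$\frac1K\,\mathbb E_P\|\hat g_m^{-1}(x)-h(z)\|^2\le C\left(\frac{\hat\varepsilon_m}{K}+\frac{2\log(|\mathcal F|/\delta)}{nK}\right).$$

The bound applies to the output of any optimizer. If $\mathcal F$ contains the truth, maximum likelihood has $\hat\varepsilon_m\le0$. The effective sample size is then $nK$, and the error tends to zero even for $n=1$ when $\log|\mathcal F|=o(K)$.

**Variational inference.** Consider a noisy sensor and a frame-wise stochastic encoder, so that $c\to z\to x\to\hat z$ is a Markov chain. Let $D(dx|\hat z)$ be the learned observation model. Let $\Gamma$ be the gap between the expected true log-likelihood of $x$ given $c$ and the one-step evidence lower bound. The chain rule gives

$$\Gamma=\varepsilon_{\rm fit}+\mathbb E_\nu\,\mathrm{KL}\big(\nu_{x|\hat z,c}\,\|\,D(\cdot|\hat z)\big)\ge\varepsilon_{\rm fit}+I(c;x\,|\,\hat z).$$

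The Markov property gives $\varepsilon_{\rm info}=I(c;z|x)+I(c;x|\hat z)$. Theorems 1 and 2 therefore apply with

$$\varepsilon\le\Gamma+I(c;z\,|\,x)+\varepsilon_{\rm sys}+\varepsilon_{\rm rec}.$$

The term $I(c;z|x)$ is the information about the context that the sensor loses.

## 4 Examples

We address two questions, with proofs in Appendix B:

- *(Q1)* Can the assumptions hold uniformly in $K$ for coupled nonlinear dynamics?
- *(Q2)* Can the rate be improved?

For (Q1), the following criterion reduces variability to a one-dimensional check.

**Proposition 1.** *Let $p(z|c)=\prod_k\rho(z_k|\theta_k(c))$, where each $\theta_k$ lies in a convex subset of $\mathbb R^m$. Let $\rho$ be continuously differentiable, with $1/\Lambda\le\rho\le\Lambda$ and $\|\nabla_\theta\rho\|\le M$. Assume:*

1. *The vector $\theta(c)$ has the law of an $M$-Lipschitz function of a standard Gaussian vector.*
2. *Given some function $v$ of the context, the $\theta_k$ are independent, and each one-dimensional model with context law $\mathrm{Law}(\theta_k|v)$ satisfies (B3) with constant $\kappa$.*

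*Then (B3)–(B5) hold with constants $\kappa$, $\gamma=1/(1+\Lambda M^4)$ and $\tau=2\Lambda^2M^4$.*

Take $\rho(t|\theta)=1+\theta t$ with $|\theta|\le1$, and a uniform initial state $z_0$.

**Conservative dynamics without an auxiliary variable.** Let $\theta=\Psi(z_{t-1})$, where $\Psi$ is *any* volume-preserving map of $J^K$. It may be chaotic and may couple all coordinates.

**A driven recurrent network.** Let $\theta=u_t+\frac12\tanh(Wz_{t-1})$. The observed inputs $u_t$ are independent and uniform on $J^K$, and $W$ is any matrix of operator norm at most $4$.

**Proposition 2.** *Both systems satisfy (B2)–(B5) at every time step, with absolute constants. For each of them, each $K\ge2$ and each $\alpha\in(0,1]$, there is an invertible model with absolute constants $L,\Lambda$ such that*

$$\varepsilon\le A\alpha^2K,\qquad \mathbb E\|\hat z-h(z)\|^2\ge a\alpha^2K\quad\text{for every element-wise }h,$$

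*where $A,a>0$ are absolute.*

This answers (Q2). Theorem 1 is optimal up to its constant, from vanishing loss up to loss of order $K$.

## 5 Discussion

A small loss per dimension can identify the states, noise and transitions of a large nonlinear system, even when the learned and true distributions are easy to tell apart. The source of variability matters. The past state can supply a fixed amount of information per coordinate, whereas a regime label supplies at most $\log R$ nats in total.

The results have limits. They require bounded latent variables, bounded one-dimensional densities and Lipschitz maps, so untruncated Gaussian transitions are not covered. Assumptions (B3)–(B5) are sufficient, and we do not claim they are necessary. The constants are not optimized, and we do not show that gradient descent reaches a small loss.

## Appendix A. Identifiability theory

We write $y=\hat z$. The notation $X\lesssim Y$ means $X\le CY$, with $C$ as in Section 2.3. A function is *additive* if it is a sum of functions of single coordinates. Let $\mathcal H$ be the set of element-wise maps with $L$-Lipschitz links. Its members are $L$-Lipschitz, and it is compact in the uniform norm.

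### A.1 Four lemmas

**Lemma 1 (Transport).** *Let $Q$ be a product of densities on $J$, each at least $1/\Lambda$. Every law $\lambda$ satisfies $W_2^2(\lambda,Q)\le\Lambda^2\,\mathrm{KL}(\lambda\|Q)$. Hence the $L^2(\lambda)$ and $L^2(Q)$ norms of an $M$-Lipschitz vector-valued function differ by at most $M\Lambda\sqrt{\mathrm{KL}(\lambda\|Q)}$.*

*Proof.* Talagrand (1996) proved that $W_2^2(\lambda,\mathcal N)\le2\,\mathrm{KL}(\lambda\|\mathcal N)$ for the standard Gaussian $\mathcal N$ in every dimension. Pulling back densities shows that an $M_0$-Lipschitz image of $\mathcal N$ satisfies the same inequality with constant $2M_0^2$. The coordinate-wise quantile transform exhibits $Q$ as such an image, with $M_0=\Lambda/\sqrt{2\pi}$. The last claim is Minkowski's inequality under an optimal coupling. ∎

**Lemma 2 (Rectangles).** *Let $Q=Q'\otimes Q''$, and let $\lambda$ be a law of pairs with $d=\mathrm{KL}(\lambda\|Q)<\infty$. There are random variables $a,a',b,b'$ such that each of*

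$$y^1=(a,b),\qquad y^2=(a',b'),\qquad y^3=(a',b),\qquad y^4=(a,b')$$

*has law $\lambda$, the joint law is invariant under $a\leftrightarrow a'$, and*

$$\mathrm{KL}\big(\mathrm{Law}(y^1,y^2)\,\|\,Q\otimes Q\big)\le4d,\qquad I(y^1;y^2)\le2d .$$

*Proof.* Draw $(a,b)\sim\lambda$, and let $b'$ be a conditionally independent copy of $b$ given $a$. By the chain rule, the divergence of $\mathrm{Law}(a,b,b')$ from $Q'\otimes Q''\otimes Q''$ is

$$\mathrm{KL}(\lambda_a\|Q')+2\,\mathbb E\,\mathrm{KL}(\lambda_{b|a}\|Q'')\le2d .$$

Let $a'$ be a conditionally independent copy of $a$ given $(b,b')$. By the same computation the divergence at most doubles again, which gives $4d$. The symmetry and the laws of the corners follow from the construction. Finally, the divergence of $\mathrm{Law}(y^1,y^2)$ from $Q\otimes Q$ equals $I(y^1;y^2)+2d$. ∎

**Lemma 3 (One coordinate dominates).** *Let $y$ have independent coordinates, and let $\varphi(y)\in J$. Let $\delta_1$ and $\delta_2$ be the squared $L^2$ distances of $\varphi$ and $\varphi^2$ from the additive functions. Then*

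$$\operatorname{Var}(\varphi)\cdot\min_j\mathbb E\big(\varphi-\mathbb E[\varphi|y_j]\big)^2\le11(\delta_1+\delta_2).$$

*Proof.* All norms here are $L^2$ norms. Put

$$\varphi_0=\varphi-\mathbb E\varphi,\qquad \varphi_j=\mathbb E[\varphi_0|y_j],\qquad v_j=\|\varphi_j\|^2,\qquad \ell=\sum_{j\ge1}\varphi_j,\qquad V=\sum_{j\ge1} v_j.$$

Then $|\varphi_0|,|\varphi_j|\le1$ and $\|\varphi_0-\ell\|^2=\delta_1$, and $\operatorname{Var}\varphi=V+\delta_1\le\frac14$. Summing over ordered pairs of coordinates, set

$$D=\sum_{i\ne j}\varphi_i\varphi_j,\qquad B=\sum_{i\ne j}v_iv_j.$$

The function $D$ is orthogonal to all additive functions, and $\langle\ell^2,D\rangle=\|D\|^2=2B$. We have the orthogonal decomposition

$$\ell D=\sum_{i,j,l\text{ distinct}}\varphi_i\varphi_j\varphi_l+2\sum_{i\ne j}(\varphi_i^2-v_i)\varphi_j+2\sum_j(V-v_j)\varphi_j .$$

Using $\|\varphi_i^2-v_i\|^2\le v_i$, the squared norms of the three terms are at most $6VB$, $8B$ and $4VB$. Thus $\|\ell D\|^2\le10.5B$, and $\|\ell D\|\le2.3\|D\|$.

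Since $|2\,\mathbb E\varphi|\le1$, the function $\varphi_0^2$ is within $\sqrt{\delta_2}+\sqrt{\delta_1}$ of an additive function. Therefore

$$\|D\|^2=\langle\varphi_0^2,D\rangle-\langle\varphi_0-\ell,(\varphi_0+\ell)D\rangle\le\big(\sqrt{\delta_2}+4.3\sqrt{\delta_1}\big)\|D\|.$$

By Cauchy–Schwarz, $B\le10(\delta_1+\delta_2)$. With $v_*=\max_jv_j$ we have $V(V-v_*)\le B$. The quantity to be bounded is

$$(V+\delta_1)(V-v_*+\delta_1)\le B+\delta_1/2 .\qquad∎$$

**Lemma 4 (Straightening a link).** *Let $b:J\to J$ be $L$-Lipschitz, and let $p\ge1/\Lambda$ be a density on $J$. There are a link $m:J\to J$ satisfying (2) and a random pair $(t,t')$, both with density $p$, such that*

$$\int_J(b-m)^2\le256L^4\Lambda\;\mathbb E\big[(t-t')^2-2L^2(b(t)-b(t'))^2\big].$$

*Proof.* Let $\sigma=1/(4L)$. By symmetry, assume $b(\frac12)\ge b(-\frac12)$. We construct $m$ and disjoint intervals $J_i$, of lengths $d_i$, with three properties:

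- $m=b$ outside the intervals;
- $|b-m|\le2Ld_i$ on $J_i$;
- the values of $b$ at the two ends of $J_i$ differ by at most $\sigma d_i$.

If $b(\frac12)-b(-\frac12)<\sigma$, take $m(t)=t$ and the single interval $J$. Otherwise we use the rising-sun construction. Put

$$\tilde b(t)=b(t)-\sigma t,\qquad \tilde m(t)=\min\Big\{\max_{r\le t}\tilde b(r),\ \tilde b(\tfrac12)\Big\},\qquad m(t)=\tilde m(t)+\sigma t.$$

Then $m$ has slope in $[\sigma,L]$ and agrees with $b$ at both ends of $J$. On the open set $\{m\ne b\}$ the function $\tilde m$ is locally constant. The components of this set are the required intervals.

In each $J_i$, consider the two end pieces of length $d_i/(8L^2)$. Exchange mass of density $1/\Lambda$ between them by reflection, and leave all other mass of $p$ in place. This defines $(t,t')$.

The mass moved in $J_i$ is $d_i/(4L^2\Lambda)$. On it, $|t-t'|\ge3d_i/4$ and $|b(t)-b(t')|\le d_i/(2L)$. The expectation in the lemma is therefore at least $\sum_id_i^3/(64L^2\Lambda)$. On the other hand, $\int(b-m)^2\le4L^2\sum_id_i^3$. ∎

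### A.2 Proof of Theorem 1: Identifiability of the latent states

**Step 1: exchanging learned coordinates nearly preserves the posterior.** Fix $S\subset\{1,\dots,K\}$ and split $y=(y_S,y_{S^c})$. Define a law $\mathbb P$ as follows.

1. Draw $c$ from its marginal under $\nu$.
2. Draw $y^1,\dots,y^4$ by Lemma 2, with $\lambda=\nu_{y|c}$ and $Q=Q_c$.
3. Draw $z^i\sim\nu(dz\,|\,y^i,c)$ independently for $i=1,\dots,4$.

Each triple $(c,z^i,y^i)$ has law $\nu$. Define also a reference law $\mathbb P^0$.

1. Draw $c\sim\mu$, and then $z^1,z^2\sim P_c$ independently.
2. Draw $y^i\sim\nu(dy\,|\,z^i)$ independently for $i=1,2$. Form $y^3,y^4$ by exchanging their $S$-blocks.
3. Draw $z^i\sim\nu(dz\,|\,y^i)$ independently for $i=3,4$.

Let $\bar\nu$ be the law of $c$ under $\nu$. The chain rule and Lemma 2 give

$$
\begin{aligned}
\mathrm{KL}(\mathbb P\|\mathbb P^0)={}&\mathrm{KL}(\bar\nu\|\mu)+2\,\mathbb E_\nu\mathrm{KL}(\nu_{z|c}\|P_c)+I_{\mathbb P}(y^1;y^2|c)\\
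&+2I(c;y|z)+2I(c;z|y)\;\le\;2\varepsilon .
\end{aligned}
$$

The last two stages of $\mathbb P^0$ do not use $c$. Under $\mathbb P^0$, the law of $c$ given all other variables is therefore $\mu_{z^1,z^2}$. Let $\omega$ be the corresponding conditional law under $\mathbb P$. The chain rule, now with $c$ last, gives

$$\mathbb E_{\mathbb P}\,\mathrm{KL}(\omega\|\mu_{z^1,z^2})\le2\varepsilon.$$

By the symmetry in Lemma 2, the same bound holds for $\mu_{z^3,z^4}$.

For any laws $\omega,\lambda,\lambda'$, Jensen's inequality gives

$$\mathrm{KL}(\omega\|\lambda)+\mathrm{KL}(\omega\|\lambda')\ge-2\log\int\sqrt{d\lambda\,d\lambda'}.$$

Hence (B3) yields

$$\mathbb E_{\mathbb P}\big\|T(z^1)+T(z^2)-T(z^3)-T(z^4)\big\|^2\le2\varepsilon/\kappa. \tag{3}$$

**Step 2: $F$ and its square are nearly additive.** Let $G=T\circ F$, and put

$$\Delta_S(y^1,y^2)=G(y^1)+G(y^2)-G(y^3)-G(y^4).$$

The map $T$ is $\sqrt2$-Lipschitz, so $\mathbb E_{\mathbb P}\|G(y^i)-T(z^i)\|^2\le2\varepsilon$. Together with (3), this gives $\mathbb E_{\mathbb P}\|\Delta_S\|^2\lesssim\varepsilon$.

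The function $\Delta_S$ is $4L$-Lipschitz. Apply Lemma 1 for each $c$, using the bound $4d$ from Lemma 2. For every $S$ we obtain

$$\mathbb E_\nu\|\Delta_S\|^2_{L^2(Q_c\otimes Q_c)}\lesssim\varepsilon. \tag{4}$$

Fix $c$. Let $G=\sum_UG_U$ be the Hoeffding decomposition under $Q_c$ (Efron and Stein, 1981). Here $G_U$ depends only on the coordinates in $U$ and has mean zero in each of them.

If $U\subset S$ or $U\subset S^c$, then $G_U$ cancels in $\Delta_S$. The remaining terms $G_U(y^i)$ are mutually orthogonal under $Q_c\otimes Q_c$, since they involve distinct subsets of the $2K$ independent variables. A uniformly random $S$ splits any $U$ with $|U|\ge2$ with probability at least $\frac12$. Averaging (4) over $S$ therefore gives

$$\mathbb E_\nu\,\delta(c)\lesssim\varepsilon,\qquad\text{where }\ \delta(c)=\sum_{|U|\ge2}\|G_U\|^2_{L^2(Q_c)}=\sum_k\delta_k(c).$$

Here $\delta_k(c)$ is the sum of the squared distances of $F_k$ and $F_k^2$ from the additive functions in $L^2(Q_c)$.

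**Step 3: identification within one context.** Put

$$\beta(c)=\delta(c)+\mathrm{KL}(\nu_{z|c}\|P_c)+\mathrm{KL}(\nu_{y|c}\|Q_c)+\mathbb E_\nu\big[\|z-F(y)\|^2+\|y-H(z)\|^2\,\big|\,c\big],$$

so that $\mathbb E_\nu\beta(c)\lesssim\varepsilon$. Fix $c$, and write $X\approx Y$ for $\mathbb E\|X-Y\|^2\lesssim\beta(c)$.

By Lemma 1 we can couple $(z,y)$ with $\bar z\sim P_c$ and $\bar y\sim Q_c$ so that $\bar z\approx z$ and $\bar y\approx y$. By (B1),

$$\bar z\approx F(\bar y),\qquad \bar y\approx H(\bar z). \tag{5}$$

For each $k$, let $j_k$ attain the minimum in Lemma 3 for $F_k(\bar y)$, and let $e_k\le\frac14$ be the minimal value. The function $b_k(t)=\mathbb E[F_k(\bar y)\,|\,\bar y_{j_k}=t]$ is $L$-Lipschitz, because $Q_c$ is a product.

Let $r_k=\mathbb E(\bar z_k-F_k(\bar y))^2$. A variable with density at most $\Lambda$ has variance at least $1/(12\Lambda^2)$. Hence

$$\frac1{12\Lambda^2}\le2\operatorname{Var}F_k(\bar y)+2r_k.$$

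Multiplying by $e_k$ and using Lemma 3 gives $e_k\lesssim\delta_k(c)+r_k$. The errors $\alpha_k=\mathbb E(\bar z_k-b_k(\bar y_{j_k}))^2$ thus satisfy $\sum_k\alpha_k\lesssim\beta(c)$.

Suppose that $j_k=j_l$ with $k\ne l$. The planar curve $(b_k,b_l)$ has length at most $\sqrt2L$. For $t\le1$, its $t$-neighborhood has area at most $A_0Lt$, where $A_0\ge1$ is absolute. Set $t=1/(2A_0L\Lambda^2)$. The pair $(\bar z_k,\bar z_l)$ has density at most $\Lambda^2$, so it falls outside this neighborhood with probability at least $\frac12$. It follows that $\alpha_k+\alpha_l\ge t^2/2$.

Consequently, $k\mapsto j_k$ is injective on the set $\{k:\alpha_k<t^2/4\}$. For the other indices, replace $b_k$ by $0$ and reassign $j_k$ so as to obtain a permutation. The new error of such an index is at most $\frac14\le\alpha_k/t^2$. The vector $w=(b_k(\bar y_{j_k}))_k$ therefore satisfies $w\approx\bar z$. By (5), $H(w)\approx\bar y$.

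For $j=j_k$, define the $L$-Lipschitz link

$$h_j(t)=\mathbb E\,H_j(w_1,\dots,w_{k-1},t,w_{k+1},\dots,w_K),$$

and let $h\in\mathcal H$ have $j$-th component $h_j(z_k)$. By independence, $h_j(w_k)=\mathbb E[H_j(w)\,|\,\bar y_j]$. Jensen's inequality then gives $\mathbb E\|\bar y-h(w)\|^2\le\mathbb E\|\bar y-H(w)\|^2$. Hence

$$H(\bar z)\approx\bar y\approx h(w)\approx h(\bar z).$$

We have shown that

$$\phi(c):=\min_{h\in\mathcal H}\|H-h\|_{L^2(P_c)}\qquad\text{satisfies}\qquad \phi(c)^2\lesssim\beta(c).$$

**Step 4: one map serves all contexts.** For $h\in\mathcal H$, the function

$$c\mapsto\|H-h\|_{L^2(P_c)}=\|(H-h)\circ f_c\|_{L^2(J^K)}$$

is $2L$-Lipschitz for the pseudometric $d$. So is $\phi$. Since $\mathrm{KL}(\bar\nu\|\mu)\le\varepsilon$, assumption (B5) gives $\mathbb E_\mu\phi^2\lesssim\varepsilon$. Choose minimizers $h^c\in\mathcal H$ measurably in $c$. This is possible because $\mathcal H$ is compact and the objective is continuous in $h$.

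Draw $(c,z)\sim P$, and let $c'$ be a conditionally independent copy of $c$ given $z$. Then $(c',z)$ also has law $P$, so

$$\mathbb E\|h^c(z)-h^{c'}(z)\|^2\le4\,\mathbb E_\mu\phi^2 .$$

Given $(c,c')$, the density of $z$ is proportional to $p(z|c)\,p(z|c')/\bar p(z)$, where $\bar p$ is the marginal density of $z$ under $P$. Changing one coordinate changes each of these three factors by a factor of at most $\Lambda^2$. Any two coordinates therefore have joint density at least $\Lambda^{-12}$ given the others, and hence also marginally.

Each component of $h^c-h^{c'}$ depends on at most two coordinates. It follows that

$$\mathbb E\|h^c-h^{c'}\|^2_{L^2(J^K)}\le4\Lambda^{12}\,\mathbb E_\mu\phi^2\lesssim\varepsilon .$$

Apply (B4) to the coefficients of $h^c$ in an orthonormal basis of $L^2(J^K;\mathbb R^K)$, and sum. This gives

$$\gamma\iint\|h^c-h^{c''}\|^2_{L^2(J^K)}\,\mu(dc)\,\mu(dc'')\le\mathbb E\|h^c-h^{c'}\|^2_{L^2(J^K)}.$$

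Some $h^*\in\mathcal H$ thus satisfies $\mathbb E_\mu\|h^c-h^*\|^2_{L^2(J^K)}\lesssim\varepsilon$.

Put $\psi(c)=\|H-h^*\|_{L^2(P_c)}$. Two-dimensional marginals of $P_c$ have density at most $\Lambda^2$, so $\psi(c)\le\phi(c)+\Lambda\|h^c-h^*\|_{L^2(J^K)}$. Using (B5) once more,

$$\mathbb E_\mu\psi^2+\mathbb E_\nu\psi^2\lesssim\varepsilon. \tag{6}$$

**Step 5: the links can be made regular.** Choose a context $c_0$ with $\psi(c_0)^2+\beta(c_0)\lesssim\varepsilon$. By (5),

$$\|F\circ h^*-\mathrm{id}\|^2_{L^2(P_{c_0})}\lesssim\varepsilon.$$

Apply Lemma 4 to each link of $h^*$, with the corresponding marginal of $P_{c_0}$. The new links form a regular element-wise map $h$. The product of the couplings is a pair $(z,z')$ in which both members have law $P_{c_0}$. Since $F$ is $L$-Lipschitz,

$$\|z-z'\|^2-2L^2\|h^*(z)-h^*(z')\|^2\le4\|F(h^*(z))-z\|^2+4\|F(h^*(z'))-z'\|^2.$$

Taking expectations and summing Lemma 4 over the links gives $\|h-h^*\|^2_{L^2(J^K)}\lesssim\varepsilon$.

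Each component of $h-h^*$ depends on one coordinate. By (B2), the bound (6) therefore holds with $h$ in place of $h^*$. Its first term is the second claim of the theorem. For its second term, Lemma 1 lets us replace $P_c$ by $\nu_{z|c}$, which gives $\mathbb E_\nu\|H(z)-h(z)\|^2\lesssim\varepsilon$. Since $\mathbb E_\nu\|y-H(z)\|^2\le\varepsilon$, the first claim follows. ∎

### A.3 Proof of Theorem 2: Identifiability of the noise and the transition

Fix $c$. The maps $\hat f_c$ and $h\circ f_c\circ\Pi^{-1}$ act on each coordinate separately and increasingly. They send the uniform law to the product laws $Q_c$ and $h_\#P_c$. On the line, the increasing coupling is optimal for quadratic cost. Hence

$$\int\|\hat f_c(\Pi\xi)-h(f_c(\xi))\|^2\,d\xi=W_2^2(Q_c,h_\#P_c).$$

Apply the triangle inequality through $\nu_{y|c}$ and $h_\#\nu_{z|c}$, and then Lemma 1:

$$W_2^2(Q_c,h_\#P_c)\lesssim\mathrm{KL}(\nu_{y|c}\|Q_c)+\mathbb E_\nu\big[\|y-h(z)\|^2\,\big|\,c\big]+\mathrm{KL}(\nu_{z|c}\|P_c).$$

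Averaging over $c$ and using Theorem 1 proves the bound for the transitions.

By (B2), the maps $f_c,\hat f_c$ and their inverses are $\Lambda$-Lipschitz. Thus

$$\|\hat s-\Pi s\|\le\Lambda\|y-h(z)\|+\Lambda\big\|h(z)-\hat f_c(\Pi f_c^{-1}(z))\big\|.$$

Theorem 1 controls the first term. The function inside the last norm is $(L+\Lambda^2)$-Lipschitz in $z$, and its squared $L^2(P_c)$ norm is the integral just bounded. Lemma 1 transfers that bound to $\nu_{z|c}$. ∎

### A.4 Proof of Theorem 3: Regime labels do not suffice

We estimate the regime from some of the coordinates, and mix the others in a way that preserves the estimated law. The constants $A_i,a_i>0$ depend only on $\Theta$.

**Twists.** Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac14]$ and vanishes on $[0.4,\infty)$. For $\alpha\in(0,1]$, let $\Phi^\alpha$ rotate $\xi\in J^2$ about the origin by the angle $\alpha\chi(\|\xi\|)$. Maps of this kind were used by Hyvärinen and Pajunen (1999). They preserve area and are bi-Lipschitz, uniformly in $\alpha$.

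On $[-\frac18,\frac18]^2$, the map $\Phi^\alpha$ is the rotation by $\alpha$. So there is an absolute $a_0>0$ such that

$$\int_{J^2}\big(\Phi^\alpha_i(\xi)-b(\xi_j)\big)^2d\xi\ge a_0\alpha^2\qquad\text{for all }i,j\in\{1,2\}\text{ and all measurable }b. \tag{7}$$

**A Lipschitz estimate of the regime.** Let $\Delta\ge A_1\log(KR)$, with $A_1$ large. Let $N$ be a maximal set of regimes whose parameters have pairwise squared distances at least $\Delta$.

Choose a uniformly random set $S$ of coordinates. By Chernoff's bound and a union bound, with positive probability $|S^c|\ge K/2$ and

$$\|\theta_S^u-\theta_S^v\|^2\ge\tfrac14\|\theta^u-\theta^v\|^2\qquad\text{for all }u,v\in N.$$

Fix such a set $S$, and let $m^u=\mathbb E_uT(z_S)$. The derivative of the mean map of the family (1) is a covariance matrix, which is uniformly positive definite on the convex set $\Theta$. Hence $\|m^u-m^v\|\ge a_1\|\theta^u-\theta^v\|$ for $u,v\in N$.

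For $u\in N$, define

$$V_u=\Big\{z_S:\ \langle T(z_S)-m^u,\,m^v-m^u\rangle\le\tfrac14\|m^v-m^u\|^2\ \text{ for all }v\in N\Big\}.$$

Hoeffding's inequality gives $P_u(z_S\notin V_u)\le Re^{-a_2\Delta}$. If $w\in V_u$ and $w'\in V_v$, adding the two defining inequalities gives

$$\|T(w)-T(w')\|\ge\tfrac12\|m^u-m^v\|.$$

The function equal to $\theta^u$ on each $V_u$ is therefore well defined and $A_2$-Lipschitz. By Kirszbraun's theorem, a Lipschitz map from a subset of one Euclidean space to another extends with the same constant. Extending and then projecting onto $\Theta^K$ gives an $A_2$-Lipschitz map $\vartheta:J^S\to\Theta^K$. It satisfies

$$\mathbb E_u\|\vartheta(z_S)-\theta^u\|^2\le A_3KRe^{-a_2\Delta}\qquad(u\in N). \tag{8}$$

Any other regime $u$ has $\|\theta^u-\theta^v\|^2<\Delta$ for some $v\in N$. The quantile functions of (1) are Lipschitz in $\theta$, so $W_2^2(P_u,P_v)\le A_4\Delta$. Thus for every regime $u$,

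$$\mathbb E_u\|\vartheta(z_S)-\theta^u\|^2\le A_5\big(\Delta+KRe^{-a_2\Delta}\big). \tag{9}$$

**The entangled model.** Choose $\lfloor K/4\rfloor$ disjoint pairs of coordinates in $S^c$. For a pair $(k,l)$, let $f_\vartheta:J^2\to J^2$ be the coordinate-wise increasing map that sends the uniform law to $\rho_{\vartheta_k}\otimes\rho_{\vartheta_l}$, where $\vartheta=\vartheta(z_S)$. Let $H$ act on each pair by

$$f_\vartheta\circ\Phi^1\circ f_\vartheta^{-1},$$

and let it fix all other coordinates.

Since $z_S$ is unchanged, $H$ is a bijection. Each pair map and its inverse are jointly Lipschitz in $(\vartheta_k,\vartheta_l,z_k,z_l)$, and $\vartheta$ is Lipschitz. So $H$ and $H^{-1}$ have Lipschitz constants that depend only on $\Theta$.

**Its loss.** Condition on $u$ and $z_S$. The pairs are then independent. For a given pair, put $e=\|(\vartheta_k,\vartheta_l)-(\theta^u_k,\theta^u_l)\|$.

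The log-density of the pair relative to $\rho_{\vartheta_k}\otimes\rho_{\vartheta_l}$ is at most $A_6e$ in absolute value. The same holds for its image, because the pair map preserves this reference law. The log-ratio of the two laws is thus at most $2A_6e$ in absolute value. Since $e$ is bounded, their $\chi^2$ divergence, and hence their KL divergence, is at most $A_7e^2$. Summing over the pairs gives

$$\mathrm{KL}(H_\#P_u\|P_u)\le A_7\,\mathbb E_u\|\vartheta(z_S)-\theta^u\|^2.$$

The first bound on $\varepsilon$ follows from (9) with $\Delta=A_1\log(KR)$. If all regimes are separated by $\Delta$, then $N$ contains all of them. The second bound then follows from (8), once $A$ is large enough.

**Its entanglement.** Fix a pair, and condition on $u$ and on all coordinates outside the pair. Then $\xi=f_\vartheta^{-1}(z_k,z_l)$ has density bounded below, and $f_\vartheta^{-1}(\hat z_k,\hat z_l)=\Phi^1(\xi)$. Each component of an element-wise map $h$ depends on at most one coordinate of $\xi$. Since $f_\vartheta^{-1}$ is Lipschitz, (7) shows that the pair contributes at least a constant to $\mathbb E\|\hat z-h(z)\|^2$. There are at least $K/8$ pairs. ∎

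## Appendix B. Proofs for Sections 3 and 4

### B.1 Proof of Corollary 1

Let $\hat P_m$ be the law of $(c,z)$ when $c\sim\mu$ and $z\sim F_\#Q_c$ under the model $m$. Put

$$B_m=\int\sqrt{dP\,d\hat P_m}.$$

We apply Theorem 1 to an auxiliary law $\nu$. Under it, $(c,z)$ has law $\sqrt{dP\,d\hat P_m}/B_m$ and $\hat z=H(z)$. Then $\varepsilon_{\rm info}=\varepsilon_{\rm rec}=0$, and

$$\varepsilon\le\mathrm{KL}(\nu_{c,z}\|P)+\mathrm{KL}(\nu_{c,z}\|\hat P_m)=-2\log B_m.$$

The second claim of Theorem 1 gives $\mathbb E_P\|H(z)-h(z)\|^2\le-2C\log B_m$.

The remaining step is the standard argument for minimum-complexity estimators (Barron and Cover, 1991). We have $\mathbb E\,e^{-n\hat\varepsilon_m/2}=B_m^n$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$-2\log B_m\le\hat\varepsilon_m+\frac2n\log\frac{|\mathcal F|}{\delta}\qquad\text{for all }m\in\mathcal F.\qquad∎$$

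### B.2 Proof of Proposition 1

*Variability.* Given $v$, the posterior of $\theta$ is a product over $k$. The affinity $\int\sqrt{d\lambda\,d\lambda'}$ is multiplicative over products. The two conditional posteriors in (B3) therefore have affinity at most

$$\exp\big(-\kappa\|T(z^1)+T(z^2)-T(z^3)-T(z^4)\|^2\big).$$

The affinity of the full posteriors is the integral of the conditional affinity against the geometric mean of the two posteriors of $v$. That measure has mass at most one, so (B3) follows.

*Mixing.* The Fisher information of $p(\cdot|\theta)$ is block diagonal, with operator norm at most $\Lambda M^2$. For bounded $b(z)$, Cauchy–Schwarz gives

$$\|\nabla_\theta\,\mathbb E[b|\theta]\|^2\le\Lambda M^2\operatorname{Var}(b|\theta).$$

The Gaussian Poincaré inequality, $\operatorname{Var}\varphi\le\mathbb E\|\nabla\varphi\|^2$, and the first hypothesis then give

$$\operatorname{Var}\,\mathbb E[b|c]\le\Lambda M^4\,\mathbb E\operatorname{Var}(b|c).$$

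So $\operatorname{Var}\mathbb E[b|c]\le(1-\gamma)\operatorname{Var}b$. The squared maximal correlation of $c$ and $z$ is thus at most $1-\gamma$, which is (B4).

*Concentration.* As in Lemma 1, the law of $\theta$ satisfies the transport inequality with constant $2M^2$. Implicit differentiation shows that the quantile functions are $\Lambda M$-Lipschitz in $\theta_k$. Hence $d(c,c')\le\Lambda M\|\theta(c)-\theta(c')\|$. Passing from $c$ to $\theta(c)$ can only decrease KL divergence, and couplings of $\theta$ lift to couplings of $c$. This gives (B5). ∎

### B.3 Proof of Proposition 2

Assumption (B2) holds with $\Lambda=2$. We check the two hypotheses of Proposition 1.

*The first hypothesis.* In the conservative system, a uniform $z_{t-1}$ gives a uniform $\theta$. Since $\int_J\rho(t|\theta)\,d\theta=1$, it also gives a uniform $z_t$. Thus $\theta$ is uniform at every step.

In the network, the quantile function of $\rho$ is $\frac14$-Lipschitz in $\theta$ and $2$-Lipschitz in $s$. Two trajectories therefore satisfy

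$$\|z_t-z_t'\|\le\tfrac12\|z_{t-1}-z'_{t-1}\|+\tfrac14\|u_t-u_t'\|+2\|s_t-s_t'\|.$$

Iterating and applying Cauchy–Schwarz shows that $\theta$ is a Lipschitz function of the uniform vector $(z_0,u_{1:t},s_{1:t-1})$, with an absolute constant. A uniform vector is a $1$-Lipschitz image of a standard Gaussian vector, so the first hypothesis holds in both systems.

*The second hypothesis.* Take $v$ constant in the conservative system and $v=z_{t-1}$ in the network. Given $v$, the $\theta_k$ are independent and uniform on unit subintervals of $[-1,1]$. Given two successors $t,t'$, the posterior density of $\theta_k$ is

$$\frac{1+e_1\theta+e_2\theta^2}{Z},\qquad e_1=t+t',\quad e_2=tt',\quad Z\in[\tfrac14,\tfrac94].$$

These densities are bounded by $9$. Minus the logarithm of the affinity of two of them is therefore at least a constant times their squared $L^2$ distance. That distance dominates the distance between their coefficient vectors, uniformly over the subintervals. Finally, $(t+t',\,t^2+t'^2)=(e_1,\,e_1^2-2e_2)$ is a Lipschitz function of the coefficient vector $(1,e_1,e_2)/Z$. This proves the one-dimensional (B3) with an absolute constant.

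*Optimality.* Let $H$ apply the twist $\Phi^\alpha$ of Section A.4 to $\lfloor K/2\rfloor$ disjoint pairs, and take $Q_c=P_c$.

The twist preserves area and moves points by at most $\alpha$. The pair densities are Lipschitz and at least $\frac14$. Each pair thus contributes $O(\alpha^2)$ in $\chi^2$ divergence, and hence in KL divergence. Summing the KL divergences gives $\varepsilon\le A\alpha^2K$.

For the lower bound, condition on $c$ and on the coordinates outside a pair. By (7), the pair contributes at least $a_0\alpha^2/4$ to $\mathbb E\|\hat z-h(z)\|^2$, for every element-wise $h$. Summing over the pairs completes the proof. ∎
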